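# Minimax Regret of Navigation with Spatial Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract—** Bounds on the differences between transition probabilities at nearby states let a vehicle pool its samples. We determine the value of such side information for a sequence of minimum-time trips across unknown, obstacle-free terrain. The trips are fixed in advance, and slip is observed and has a law that depends only on position. For a vehicle that stalls with unknown probability, we show that the minimax regret is governed by the modulus of convexity of its action set. The bounds hold for every symmetric action set and match up to logarithmic factors over a polynomial range of scales. For a vehicle that can take any heading, they extend to unknown drift, steering bias, and lateral noise. On a Lipschitz planar terrain of side $L$, that vehicle has minimax regret $\tilde\Theta((KL)^{5/7})$ over $K$ trips, for $K$ between about $L^{2/5}$ and $L^{4/3}$. General Lipschitz reinforcement learning gives the exponent $3/4$ at best. The optimal rate is attained by indirect sampling, an inverse-count benefit function, and shortest-path computations.

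**Index Terms—** Markov decision processes, minimax regret, navigation, side information

## I. INTRODUCTION

We consider a rover that must learn to travel quickly over terrain whose effect on its motion is unknown but similar at nearby locations. Thangeda, Ornik, and Topcu [1], building on [2], use this similarity in two ways. They reuse samples through a weighting function, and they explore with a benefit function that decays inversely with the sample count, like the Bayesian exploration bonus [3]. Their guarantee is relative to a Bayesian policy and has no matching lower bound. They leave open which weighting is optimal and how it depends on the problem.

The usual answer is to pool states whose dynamics differ by $\epsilon$ and to collect about $\epsilon^{-2}$ samples per pool, which is enough to learn the model. We show that navigation can be polynomially easier. A curved action set penalizes zigzags, so good routes are nearly straight across many pools. Estimation errors cancel along straight pieces, and the planner has too few choices to exploit them.

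We quantify this effect by the *flatness* $\varphi(\epsilon)$ of the action set, the inverse of its modulus of convexity. It has order $\sqrt\epsilon$ for a disc and order $1$ for the four grid directions. Under the models of Section II and a restriction on the range of scales, we prove the following.

- About $\varphi(\epsilon)/\epsilon^2$ samples per pool are necessary and sufficient to plan all trips with relative error of order $\epsilon$, up to a logarithmic number of extra steps per trip.
- Online, the pooling radius that supplies this many samples gives the minimax regret, up to logarithmic factors. The benchmark is the optimal policy of the true stochastic system.

For example, on a Lipschitz planar terrain of side $L$, a stalling rover with an even number $|A|\ge4$ of equally spaced headings has minimax regret
$$\tilde\Theta\big(T^{5/7}+T^{3/4}|A|^{-1/4}\big).$$
Here the total trip length $T$ lies between about $L^{7/5}$ and $L^2$, and the number of trips is at most of the displayed order. Thus more actions make learning faster.

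### A. Previous Work

Exploration in metric state spaces goes back to [4]. For Lipschitz problems of dimension $d$, the regret exponent $(d+1)/(d+2)$ is attainable [5] and cannot be improved in general [6]. Tabular stochastic shortest path problems are treated in [7]. Upper-confidence planners for unknown continuous environments are proposed in [8], [9]. We know of no earlier minimax regret bound that uses the curvature of the action set in navigation.

Several ingredients have precedents. Polygonal approximation of regular geodesics is used to estimate distances from point clouds in [10], [11]. Aggregating data along thin strips appears in curve detection [12]. Cancellation of independent errors is exploited in combinatorial bandits [13]. Our separation of data into independent levels adapts a device of Auer [14].

### B. Organization

Section II states the problem. Section III reduces stochastic control to a choice of straight legs. Section IV gives the sampling rule and the benefit function. Sections V and VI prove the upper and lower bounds on regret.

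## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. MDP Formulation

The state space is $\mathbb R^d$, $d\ge2$, with Euclidean norm $|\cdot|$. After action $a_t\in A$, the vehicle moves to
$$s_{t+1}=s_t+\xi_t(a_t).$$
The *outcome* $\xi_t$ is an affine map with $|\xi_t(a)|\le1$ on $A$. It is drawn from an unknown kernel $P(\cdot\mid s_t)$ and then observed. Let $\theta(s)$ be its mean at $s$. We study two models.

- **Model I (stalling).** $A$ is compact and symmetric. Its convex hull is the unit ball of a norm with $|v|\le\|v\|\le\sqrt d\,|v|$, a normalization that can be met by a linear change of coordinates. The outcome is the identity with probability $\theta(s)\in\Theta=[1/4,1]$, and zero otherwise.
- **Model II (general slip).** $A$ is the Euclidean unit ball and $\|\cdot\|=|\cdot|$. The outcome law is arbitrary, except that its mean lies in a known compact convex set $\Theta$. For every $\theta\in\Theta$, the ellipsoid $\theta(A)$ contains $0$ in its interior.

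Model I includes the grid actions $\pm e_1,\dots,\pm e_d$. Model II includes currents and random veering. We identify affine maps with their vectors of coefficients.

### B. Side Information

The agent knows a concave nondecreasing function $\omega$, with $\omega(0)=0$, such that
$$|\theta(s)-\theta(\bar s)|\le\omega(|s-\bar s|).$$
In Model I this bounds the distance between states defined in [1], with translation as the matching of outcomes.

Choose a pooling radius $\lambda$ and put $\epsilon=\omega(\lambda)$. Our upper bounds use only the comparisons available within observation radius $\lambda$. Chaining them gives
$$|\theta(s)-\theta(\bar s)|\le\epsilon\,(1+|s-\bar s|/\lambda).\tag{1}$$

### C. Problem Statement

A *mission* is a sequence of at most $K$ trips $(s_k,g_k)$ between lattice points of $[0,L]^d$, where $L\ge3$. It is fixed in advance and revealed one trip at a time. Trip $k$ starts at $s_k$. It ends when the agent declares arrival within distance $\rho$ of $g_k$, where $\rho$ is a sufficiently large constant depending on $d$ and $\Theta$.

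Let $\tau_k$ be the duration of trip $k$, and let $V^*(s,g)$ be the least expected duration when $P$ is known. The regret and the total length are
$$\mathrm{Reg}=\sum_k\big(\mathbb E\tau_k-V^*(s_k,g_k)\big),\qquad T=\sum_k|g_k-s_k|.$$

Constants in $O(\cdot)$, $\lesssim$, and $\asymp$ depend only on $d,\Theta,\rho$, and not on the norm. The letters $c$ and $C$ denote small and large such constants. Put $\Lambda=\log(LK)$. *With high probability* means with probability at least $1-(LK)^{-C}$, for a constant $C$ as large as needed.

### D. Flatness of the Action Set

*Definition 1:* The flatness of $A$ is
$$\varphi(t)=\max\{\|u-v\|:\ \|u\|=\|v\|=1,\ \|u+v\|/2\ge1-t\}.$$

Write
$$\varphi=\varphi(\epsilon),\qquad \ell=4\lambda/\varphi\ge2\lambda,\qquad M=(L/\lambda)^d.$$
Here $M$ is the number of pools, and $\ell$ will be the distance over which good routes are straight.

*Lemma 1:* For all $t,t'>0$, $\varphi(t)\lesssim\varphi(t')(1+\sqrt{t/t'})$. Moreover, if $\|z-x\|+\|y-z\|\le n$ and $\|y-x\|\ge n-E$, then
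$$\operatorname{dist}(z,[x,y])\lesssim\varphi\cdot\big(n+\sqrt{nE/\epsilon}\big).\tag{2}$$

*Proof:* The modulus of convexity $\delta_A(r)$ is the least value of $1-\|u+v\|/2$ over unit vectors with $\|u-v\|\ge r$. Figiel [15] proved that
$$\delta_A(r')/r'^2\le C\,\delta_A(r)/r^2\qquad(0<r'\le r\le2)$$
for an absolute constant $C$. For $t\ge t'$, take $r=\varphi(t)$ and $r'=r\sqrt{t'/(Ct)}$. Then $\delta_A(r')\le t'$, so $\varphi(t')\ge r'$. The case $t<t'$ follows from monotonicity.

For (2), write $z-x=au$ and $y-z=bv$ with $\|u\|=\|v\|=1$ and, by symmetry, $0<a\le b$. Since $\|y-x\|\le a\|u+v\|+b-a$, we have $1-\|u+v\|/2\le E/(2a)$. The point $x+\frac a{a+b}(y-x)$ is within $a\|u-v\|\le a\,\varphi(E/2a)$ of $z$. Now apply the first claim. ∎

Taking $t=1$ shows that $\varphi\gtrsim\sqrt\epsilon$ for $\epsilon\le 1$. In Model II, $\varphi\asymp\sqrt\epsilon$. The following assumption is in force throughout.

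*Assumption 1:* $\epsilon$ is below a sufficiently small constant, $\lambda\le\epsilon L$, and $\epsilon\ell\ge\Lambda^2$.

It implies $\lambda\gtrsim\Lambda^2/\sqrt\epsilon$, $\ell\lesssim\sqrt\epsilon L$, $\Lambda\ge\log(1/\epsilon)$, and $L\le M\epsilon\lambda$.

## III. PLANNING WITH STRAIGHT LEGS

This section shows that polygons with sides of order $\ell$ compete with all feedback policies and can be followed without knowing the dynamics.

### A. Legs and Routes

Let $N(\theta,v)$ be the gauge of the convex hull of $\theta(A)$, that is, the time needed for displacement $v$ under constant mean dynamics $\theta$. In Model I it is $\|v\|/\theta$. On a compact convex neighborhood $\Theta^+$ of $\Theta$, we have $N\asymp|v|$, and $N$ is smooth in $\theta$ uniformly over $|v|=1$. In Model II it is jointly smooth for $v\neq0$.

Let $\bar\theta$ be the convolution of $\theta$ with a fixed smooth probability density scaled to have support radius $\lambda$. Then $\bar\theta\in\Theta$, and
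$$|\bar\theta-\theta|\le\epsilon,\qquad|\nabla\bar\theta|\lesssim\epsilon/\lambda,\qquad|\nabla^2\bar\theta|\lesssim\epsilon/\lambda^2.$$
Define
$$F(x,y)=\int_0^1N\big(\bar\theta(x+t(y-x)),\,y-x\big)\,dt.$$
Then $F(x,y)\asymp|y-x|$, and $F$ is $O(1)$-Lipschitz where $|y-x|\lesssim\ell$.

*Definition 2:* A *leg* is an ordered pair of lattice points at distance in $[\ell/2,3\ell]$. A *route* $\gamma$ is a chain of legs, and $F(\gamma)$ is the sum of $F$ over its legs. For a trip of length $D>2\ell$, let $F^*$ be the minimum over routes from $s$ to $g$. The *gap* of such a route is $G(\gamma)=F(\gamma)-F^*$.

Lattice points at distance $r$ are joined by $O(1+r/\ell)$ legs. Hence $F^*\asymp D$, and all minimizing routes lie in a known lattice cube $\mathcal X$ of side $O(L)$. We use only legs in $\mathcal X$, where the same connection bound holds.

*Proposition 1:* There is a driving procedure that uses no previous data and has the following guarantees.

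1. For $D>2\ell$, it completes any route $\gamma$ with $O(D/\ell)$ legs in expected time at most $V^*+G(\gamma)+O(\epsilon D)$.
2. For $D\le2\ell$, it drives directly to the goal in expected time at most $V^*+O(\epsilon D+\Lambda)$.

### B. Proof of Proposition 1

We need three lemmas. The first supplies the calculus for Model II, the second bounds the progress of any policy, and the third gives a controller.

*Lemma 2:* In Model II, let $0<r=|y-x|\lesssim\ell$ and $u=(y-x)/r$. The second derivatives of $F$ are $O(1/r)$, and
$$\nabla_yF=\nabla_vN(\bar\theta(y),u)+q,\qquad-\nabla_xF=\nabla_vN(\bar\theta(x),u)+q',$$
where $q,q'$ are orthogonal to $u$ and have length $O(\sqrt\epsilon)$.

*Proof:* Here $|\nabla\bar\theta|\lesssim\sqrt\epsilon/\ell$ and $|\nabla^2\bar\theta|\lesssim\ell^{-2}$. Differentiation under the integral and homogeneity of $N$ give the size bounds. Next, $F(x,x+ru)=\int_0^rN(\bar\theta(x+tu),u)\,dt$, so $u\cdot\nabla_yF=N(\bar\theta(y),u)$. By Euler's identity this equals $u\cdot\nabla_vN(\bar\theta(y),u)$. Thus $q\cdot u=0$, and likewise $q'\cdot u=0$. ∎

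*Lemma 3:* Run any policy from $x$ until an integrable stopping time $\sigma$, up to which it stays within $O(\ell)$ of $x$. Then
$$\mathbb EF(x,s_\sigma)\le(1+O(\epsilon))\,\mathbb E\sigma+O(\Lambda).$$

*Proof for Model I:* Put $f=1/\theta$ and $\bar f=1/\bar\theta$. Let $z_0=x,\dots,z_n=y$ be the positions joined by successful moves. An attempt at $z$ succeeds with probability $1/f(z)$, so
$$\mathbb E\sigma=\mathbb E\sum_{i<n}f(z_i).\tag{3}$$
It suffices to prove $\sum f(z_i)\ge(1-O(\epsilon))F(x,y)$. Since $f\ge1$, we may assume $0<n\le F(x,y)\lesssim\ell$.

Let $u=(y-x)/\|y-x\|$ and $E=n-\|y-x\|$. Choose $p$ with $p\cdot u=1$ and $p\cdot v\le\|v\|$ for all $v$, and set $t_i=p\cdot(z_i-x)$. By (2), $z_i$ is within $O(\lambda+\lambda\sqrt{E/(\epsilon n)})$ of $x+t_iu$. Therefore
$$f(z_i)\ge\bar f(x+t_iu)-O\big(\epsilon+\sqrt{\epsilon E/n}\big).$$
Also,
$$F(x,y)=\sum_i\bar f(x+t_iu)(t_{i+1}-t_i)+O(\epsilon n).$$
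The numbers $1-(t_{i+1}-t_i)$ are nonnegative and sum to $E$, and $\bar f\ge1$. Hence
$$\sum_i f(z_i)-F(x,y)\ge E-O\big(\epsilon n+\sqrt{\epsilon nE}\big)\ge-O(\epsilon n).$$

*Proof for Model II:* At a state $z\ne x$, let $u=(z-x)/|z-x|$ and $h(p)=\max_{a\in A}p\cdot\bar\theta(z)(a)$. At $p=\nabla_vN(\bar\theta(z),u)$, the function $h$ is smooth, equals $1$, and has gradient parallel to $u$. Lemma 2 gives $h(p+q)\le1+O(\epsilon)$. Thus
$$\nabla_zF(x,z)\cdot\theta(z)(a)\le1+O(\epsilon)\qquad\text{for all }a\in A.$$

Set $W(z)=F(x,z)-C_0\log(1+F(x,z)/C_0)$ for a large constant $C_0$. Its gradient is $\frac F{C_0+F}\nabla F$, which extends continuously to $z=x$. Its Hessian is $O(1/(C_0+F))$, with a constant independent of $C_0$. By Taylor's formula, the expected one-step increase of $W$ is at most
$$1+O(\epsilon)-\frac{C_0-O(1)}{C_0+F}\le1+O(\epsilon).$$
Optional stopping and $W\ge F-O(\Lambda)$ finish the proof. ∎

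*Lemma 4:* Let $|y-x|\le3\ell$, and start within $\rho$ of $x$. There is a controller, using no previous data, that runs for $O(\ell)$ steps and stays within $O(\lambda)$ of $[x,y]$. With high probability it ends within $\rho$ of $y$, and otherwise it *aborts*. Its expected duration is at most $(1+O(\epsilon))F(x,y)+O(\Lambda)$.

*Proof for Model I:* Let $z_0$ be the starting point. Write $(y-z_0)/\|y-z_0\|$ as a convex combination of at most $d+1$ actions. Always play the action whose number of successes lags furthest behind its share. All lags remain bounded in terms of $d$, so the vehicle follows $[z_0,y]$ to within $O(1)$. Stop after $\lfloor\|y-z_0\|\rfloor$ successes, or abort after $C\ell$ attempts. A Chernoff bound and (3) give the claims.

*Proof for Model II:* At position $z_t$, let $r_t=|y-z_t|$ and $u_t=(y-z_t)/r_t$. Let $\hat\theta_t$ be the mean of the outcomes seen in this run, projected onto $\Theta$, with $\hat\theta_0\in\Theta$ arbitrary. Play the unit action satisfying
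$$\hat\theta_t(a_t)=u_t/N(\hat\theta_t,u_t).$$
Stop when $r_t\le\rho$. Abort on straying $C_0\lambda$ from $[x,y]$, or at time $\lceil16\ell/\kappa\rceil$. Here $\kappa>0$ is the minimum of $1/N$ over $\Theta$ and unit directions.

*Arrival.* Since $\lambda/\ell$ is small, the run stays within $5\ell$ of $y$. For $t\ge1$, the error $\beta_t=|\hat\theta_t-\bar\theta(z_t)|$ is therefore at most $O(\sqrt\epsilon)$ plus the norm of an average of $t$ bounded martingale differences.

Put $e_t=\xi_t(a_t)-\hat\theta_t(a_t)$. By Azuma's inequality, with high probability all partial sums of $e_t$ and of $u_t\cdot e_t$ are $O(\sqrt\epsilon\,\ell+\sqrt{\Lambda\ell})=O(\lambda)$, with constants independent of $C_0$. With $S_t=\sum_{i<t}e_i$ and $w_t=1/N(\hat\theta_t,y-z_t)\in(0,1]$, we have
$$z_{t+1}-S_{t+1}=(1-w_t)(z_t-S_t)+w_t(y-S_t).$$
By convexity, $z_t$ stays within $2\max_i|S_i|$ of $[z_0,y]$. This excludes the first kind of abort when $C_0$ is large. If $\rho\ge1/\kappa$, then
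$$r_{t+1}\le r_t-u_t\cdot\xi_t(a_t)+\frac1{2r_t}\le r_t-\frac\kappa2-u_t\cdot e_t.$$
Since $r_0\le4\ell$, this excludes the second kind.

*Duration.* Let $a^*$ be the action the controller would play if $\hat\theta_t=\bar\theta(z_t)$. Then $|a_t-a^*|\lesssim\beta_t$. Write $-\nabla_zF(z_t,y)=p+q'$ as in Lemma 2. The action $a^*$ maximizes $p\cdot\bar\theta(z_t)(a)$ on the unit sphere, with value $1$, and $q'\cdot\bar\theta(z_t)(a^*)=0$. Consequently
$$\nabla_zF(z_t,y)\cdot\theta(z_t)(a_t)\le-1+O(\epsilon+\beta_t^2).$$

Use the potential $W(z)=F(z,y)+C\log F(z,y)$, choosing first $C$ and then $\rho$ large. The extra drift $-C/F$ absorbs the Taylor remainder $O(1/r_t)$. So $W$ is nonnegative and has drift at most $-1+O(\epsilon+\beta_t^2)$. If $\sigma$ is the duration, the martingale second-moment bound gives
$$\mathbb E\sum_{t<\sigma}\beta_t^2\lesssim\epsilon\,\mathbb E\sigma+\log\ell.$$
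Optional stopping completes the proof. ∎

We now prove Proposition 1. To drive a route, apply Lemma 4 leg by leg. After an abort, apply it repeatedly toward the point $\ell$ closer to the goal, or toward the goal itself if that is nearer. A successful call finishes the trip or gains at least $\ell/2$, while an unlikely failure loses $O(\ell)$. This recovery takes $O(L)$ expected steps, so its contribution is negligible. Since $\Lambda\le\epsilon\ell$, driving $\gamma$ takes expected time at most $(1+O(\epsilon))F(\gamma)$.

Next consider any policy with integrable duration $\tau$. Set $x_0=s$. While $|x_j-g|>2\ell$, let $x_{j+1}$ be the first subsequent state at distance at least $\ell$ from $x_j$. This produces $J\le\tau/\ell$ pieces.

Follow one last piece from $x_J$ until the trip ends or the distance from $x_J$ exceeds $C\ell$. For large $C$, its endpoint $z$ satisfies $F(x_J,z)\ge F(x_J,g)-O(1)$ in either case.

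If $D>2\ell$, rounding $x_0,\dots,x_J,g$ to the lattice gives a route and changes $F$ by $O(J+1)$. Summing Lemma 3 over the pieces yields
$$F^*\le(1+O(\epsilon))\mathbb E\tau+O(\Lambda)(1+\mathbb EJ)\le(1+O(\epsilon))\mathbb E\tau+O(\Lambda).$$
If $D\le2\ell$, the same bound holds for $F(s,g)$. Taking the infimum over policies proves both claims. ∎

## IV. LEARNING WITH SIDE INFORMATION

It remains to learn the numbers $F(e)$ for legs $e$. We show that their relative errors can be much smaller than the errors in the transition probabilities.

### A. Indirect Sampling

Cover $\mathcal X$ by $O(M)$ disjoint cubic *tiles* of side $\lambda$. Divide a leg of length $r$ into $m=\lfloor r/\lambda\rfloor$ equal pieces, and call their midpoints $z_1,\dots,z_m$ its *marks*.

When the vehicle's projection onto the leg first reaches a mark, store the next $\lfloor\lambda/4\rfloor$ outcomes in that mark's tile. These batches are disjoint, end before the leg does, and are collected within $O(\lambda)$ of their marks. After an abort, fill the missing entries with a fixed element of $\Theta$. The sample counts then depend only on the planned routes.

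For a point $z$, let $Q(z)$ be the nonempty tile whose center is nearest to the center of the tile containing $z$. Define:

- $R(z)$, one plus the distance between these centers in units of $\lambda$;
- $\alpha(z)$, the number of samples in $Q(z)$;
- $\hat\theta(z)$, their mean, projected onto $\Theta^+$.

All ties, here and below, are broken by fixed rules. For a leg $e$ with Euclidean unit direction $u$, set
$$\hat F(e)=\frac rm\sum_{j=1}^mN(\hat\theta(z_j),u).$$
Note that $\hat F(e)\asymp\ell$ for all data.

### B. The Benefit Function

Define
$$B(e)=\lambda\sum_{j=1}^mR(z_j)\Big(\epsilon+\frac\mu{\alpha(z_j)}\Big),\qquad\mu=\frac{\Lambda\varphi}\epsilon,\tag{4}$$
with $B=\infty$ if there are no data. Bounding the error in each tile separately would require $\mu\asymp\Lambda/\epsilon$. The next lemma saves the factor $\varphi$.

*Lemma 5:* Suppose the data come from a deterministic list of routes with polynomially many legs in $LK$. With high probability, every leg satisfies $|\hat F(e)-F(e)|\lesssim B(e)$, and every $z\in\mathcal X$ satisfies
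$$|\hat\theta(z)-\bar\theta(z)|\lesssim\epsilon R(z)+\sqrt{\Lambda/\alpha(z)}.\tag{5}$$

*Proof:* Let $Z_Q$ be the average of $\xi_t-\theta(s_t)$ over the $\alpha_Q$ entries of tile $Q$, with missing entries contributing zero. Whether and where an outcome is stored is decided before it is drawn. Azuma's inequality therefore gives $|Z_Q|^2\lesssim\Lambda/\alpha_Q$ for all $Q$.

With high probability there is no abort. By (1), the unprojected estimate at $z$ then equals $\bar\theta(z)+Z_{Q(z)}+O(\epsilon R(z))$. This proves (5).

Expand $N$ in $\theta$. The projection moves $\bar\theta+Z_Q$ only if $|Z_Q|$ exceeds a constant, so the remainder is $O(|Z_Q|^2)$ in all cases. Replacing the integral $F(e)$ by a sum over marks costs $O(\epsilon\ell)$. Since $B(e)\gtrsim\epsilon\ell$ and $\mu\ge\Lambda$,
$$\hat F(e)-F(e)=\frac rm\sum_j\nabla_\theta N(\bar\theta(z_j),u)\cdot Z_{Q(z_j)}+O(B(e)).$$

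Let $k_Q$ be the number of marks of $e$ with $Q(z_j)=Q$. The marks are collinear and at least $\lambda$ apart, so only $O(t)$ of these have $R(z_j)\le t$. Hence $k_Q^2\lesssim\sum_{j:Q(z_j)=Q}R(z_j)$.

In the displayed sum, each sample of $Q$ has a deterministic coefficient of size $O(\lambda k_Q/\alpha_Q)$. Azuma's inequality bounds the sum by a constant times
$$\lambda\sqrt{\Lambda\sum_j\frac{R(z_j)}{\alpha(z_j)}}\le\epsilon\ell+\frac{\Lambda\lambda}{\epsilon\ell}\,\lambda\sum_j\frac{R(z_j)}{\alpha(z_j)}\lesssim B(e),$$
because $\Lambda\lambda/(\epsilon\ell)=\mu/4$. Take a union bound over the $O(L^{2d})$ legs. ∎

### C. Sample Bound

For $\lambda\le h\le L$, an *$h$-survey* is a closed route that sweeps $\mathcal X$ along parallel lines about $h$ apart. It takes $O(L^d/h^{d-1})$ steps and leaves $R(z)\lesssim h/\lambda$ everywhere.

*Proposition 2:* In either model, a single run of $O(M(\lambda+\Lambda\varphi/\epsilon^2))$ steps yields, with high probability, a policy for every trip with expected duration at most $(1+O(\epsilon))V^*+O(\Lambda)$.

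*Proof:* Repeat a $\lambda$-survey $\lceil\mu/(\epsilon\lambda)\rceil$ times. Then $R\lesssim1$ and $\alpha\gtrsim\mu/\epsilon$, so $B(e)\lesssim\epsilon\ell$ for every leg. By Lemma 5, a route minimizing $\hat F$ has gap $O(\epsilon D)$. Apply Proposition 1. ∎

## V. REGRET BOUND

Such a survey incurs constant regret per step. To attain the optimal regret, the agent must gather most of its samples on routes that are already nearly optimal.

*Theorem 1:* In Models I and II, under Assumption 1, Algorithm 1 below satisfies
$$\mathrm{Reg}\lesssim\epsilon T+\Lambda K+\Lambda^3(1+\epsilon^2\ell)\,\frac{M\varphi}\epsilon$$
for every mission. It plans each trip with $O(\log(1/\epsilon))$ shortest-path computations with positive weights on $O(L^d)$ vertices.

### A. The Algorithm

Fix a small constant $\delta$. During the first trip, perform a $(\delta\lambda/\epsilon)$-survey and then drive to the goal. This takes $O(M\epsilon\lambda)$ expected steps. Let $\hat F_0$ be the resulting estimate. For $\epsilon$ small relative to $\delta$, (5) gives $|\hat F_0(e)-F(e)|\le C_1\delta\ell$ with high probability. We take $C_1$ independent of $\delta$ and at least the constant in Lemma 5.

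Maintain a separate, initially empty data set for each *level* $i=1,\dots,I$, where $I=\lceil\log_2(1/\epsilon)\rceil$. Compute $\hat F$ and $B$ from the level-$i$ data alone, and put
$$B_i(e)=\min\{B(e),\delta\ell\},\qquad\hat F_i(e)=\begin{cases}\hat F(e),&B(e)\le\delta\ell,\\ \hat F_0(e),&\text{otherwise.}\end{cases}$$
Extend both functions additively to routes.

**Algorithm 1** (for each later trip, of length $D$)

1. If $D\le2\ell$, drive directly to the goal and end the trip.
2. For $i=1,\dots,I$:
   - Find a route $\gamma$ minimizing $\hat F_{i-1}(\gamma)-8C_1B_i(\gamma)$.
   - If this minimum is less than $\min_{\gamma'}\hat F_{i-1}(\gamma')-2^{-i}D$, *explore at level $i$*: drive $\gamma$, store its samples at level $i$ only, and end the trip.
3. If no level explores, drive a route minimizing $\hat F_I$ and store nothing.

For small $\delta$, all leg weights in these minimizations are of order $\ell$. Every selected route therefore has $O(D/\ell)$ legs.

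### B. Proof of Theorem 1

The proof has three parts. We validate the error bounds under adaptive sampling, charge each gap to a benefit, and sum the benefits.

*Lemma 6:* With high probability, $|\hat F_i(e)-F(e)|\le C_1B_i(e)$ for all legs, all levels $i\ge1$, and all trips.

*Proof:* Generate the outcomes of the $j$th drive at level $i$ from its own independent random seed, treating the survey as level $0$. This does not change the law of the process. The stored samples of a drive depend only on its route and its seed, because its starting point is prescribed and the controller uses no previous data.

The test at level $i$ uses outcomes only from lower levels. It uses level $i$ itself only through counts, which are determined by earlier routes. By induction over trips, all routes explored at levels up to $i$ are functions of the seeds of levels below $i$.

Conditional on those seeds, the list of level-$i$ routes is deterministic. Apply Lemma 5 to each of its prefixes, and use the bound on $\hat F_0$ for legs where the cap is active. ∎

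*Lemma 7:* On the events above, a route explored at level $i$ has $G(\gamma)\lesssim B_i(\gamma)$. A route selected in Step 3 has $G(\gamma)\lesssim\epsilon D$.

*Proof:* We claim that, if levels $1,\dots,i$ do not explore, then all routes of the trip satisfy
$$|\hat F_i(\gamma)-F(\gamma)|\le\tfrac14\big(G(\gamma)+2^{-i}D\big).\tag{6}$$
For $i=0$ the left side is $O(\delta F(\gamma))=O(\delta(G(\gamma)+D))$, which suffices for small $\delta$.

Assume (6) for $i-1$, and put $\hat G=\hat F_{i-1}-\min\hat F_{i-1}$. Then $|\min\hat F_{i-1}-F^*|\le2^{-i}D/2$, and so
$$\tfrac34G\le\hat G+2^{-i}D\le\tfrac54G+2\cdot2^{-i}D.\tag{7}$$
If level $i$ explores $\gamma$, then $8C_1B_i(\gamma)>\hat G(\gamma)+2^{-i}D\ge\frac34G(\gamma)$, as required.

Otherwise $8C_1B_i\le\hat G+2^{-i}D\le2(G+2^{-i}D)$ for all routes, and Lemma 6 gives (6) for $i$. Finally, (7) with $i=I+1$ and $\hat G=0$ covers Step 3. ∎

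*Lemma 8:* If the trips explored at level $i$ have total length $T_i$, then their benefits, evaluated at selection, satisfy
$$\sum B_i(\gamma)\lesssim\epsilon T_i+\Lambda M(\epsilon\lambda+\mu).$$

*Proof:* We first show that a selected route has $O(t)$ marks in any ball of radius $t\lambda$, for $t\ge1$. The route minimizes weights of order $\ell$. Its portion between the first and last legs meeting the ball therefore has $O(1+t\lambda/\ell)$ legs. Each of these has $O(\min\{t,\ell/\lambda\})$ marks in the ball, which proves the claim.

The first route at the level contributes $O(L)\lesssim M\epsilon\lambda$, by the cap. For later routes we split (4) according to $R$.

*Marks with $R=1$.* The terms $\lambda\epsilon$ total $O(\epsilon T_i)$. A route has $O(1)$ marks per tile, and $\alpha\gtrsim j\lambda$ once $j$ routes have placed a mark in that tile. The terms $\lambda\mu/\alpha$ thus total $O(\mu\Lambda)$ per tile.

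*Marks with $2^k\le R<2^{k+1}$, where $k\ge1$.* Group the tiles into cubic blocks with $\lceil2^k/(4\sqrt d)\rceil$ tiles per side. There are $O(M2^{-kd})$ blocks. Once a route places a mark in a block, $R<2^k$ holds throughout that block.

Each block therefore receives marks of this class from at most one route, and it receives $O(2^k)$ of them. Since $\alpha\gtrsim\lambda$, each contributes $O(2^k(\epsilon\lambda+\mu))$. The class contributes $O(M2^{k(2-d)}(\epsilon\lambda+\mu))$ in total. Now use $d\ge2$ and sum over the $O(\Lambda)$ classes. ∎

By Proposition 1, each trip after the first has conditional expected regret at most $G(\gamma)+O(\epsilon D+\Lambda)$, with no gap term for short trips. Gaps are always $O(L)$, so the failure events contribute $O(1)$. Lemmas 7 and 8, summed over $I\lesssim\Lambda$ levels, give
$$\mathrm{Reg}\lesssim\epsilon T+\Lambda K+\Lambda^2M(\epsilon\lambda+\mu).$$
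This also covers the first trip. Substituting $\lambda=\varphi\ell/4$ and $\mu=\Lambda\varphi/\epsilon$ proves Theorem 1. ∎

## VI. LOWER BOUNDS AND MINIMAX RATES

In this section the agent may know the whole mission and all the bounds $\omega$ in advance. In Model II we assume that $\Theta$ contains the maps $a\mapsto ta$ for $1/2\le t\le3/4$, so that the stalling terrains used below are admissible.

*Theorem 2:* Suppose that Assumption 1 holds and that $\epsilon^2\ell\le c$. Put $T_*=M\varphi/\epsilon^2$.

1. There is a mission of total length at most $T_*$, with at most $\epsilon T_*$ trips, on which every agent has regret at least $c\,\epsilon T_*$ for some admissible terrain.
2. Suppose a procedure draws at most $cT_*$ outcomes at adaptively chosen states and then returns a policy for every trip. For some admissible terrain, with probability at least $1/10$, its policy for some trip of length $\asymp\ell$ has expected duration above $(1+c\epsilon)V^*$.
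3. If $d=2$, $A$ is the disc, and $\omega(r)=r/L$, then claim 1 holds with all trips of length at least $L/3$, total length at most $T_*/3$, and regret at least $c\,\epsilon T_*/\log^2L$.

Claim 2 shows that Proposition 2 is optimal up to a logarithmic factor in this range. Claims 1 and 3 combine with Theorem 1 as follows.

*Corollary 1:* Under the hypotheses of Theorem 2, with $K=\lceil\epsilon T\rceil$ and $T_*\le T\lesssim T_*$, consider missions of total length at most $T$ with at most $K$ trips. Their minimax regret lies between $c\,\epsilon T$ and $C\Lambda^3\epsilon T$.

In this range, a minimax-optimal pooling radius therefore solves
$$T(\lambda/L)^d\asymp\frac{\varphi(\omega(\lambda))}{\omega(\lambda)^2}.\tag{8}$$

Take $d=2$ and $\omega(r)=r/L$. Then (8) reads $T\asymp\varphi\epsilon^{-4}$. Moreover, $\epsilon\ell\asymp L/\sqrt{\varphi T}$ and $\epsilon^2\ell\asymp L/(\epsilon T)\lesssim L/T^{5/7}$. For large $L$, the hypotheses thus hold for every action set when $CL^{7/5}\le T\le L^2/\log^5L$. Model I gives the following rates.

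| Action set | Order of $\varphi(\epsilon)$ | Minimax regret, up to logarithms |
|---|---|---|
| Four grid directions | $1$ | $T^{3/4}$ |
| $n$ equally spaced headings, $n\ge4$ even | $\sqrt\epsilon+1/n$ | $T^{5/7}+T^{3/4}n^{-1/4}$ |
| Ball of the $p$-norm, $p\ge2$ | $\epsilon^{1/p}$ | $T^{(3p-1)/(4p-1)}$ |
| Disc | $\sqrt\epsilon$ | $T^{5/7}$ |

For the disc, (8) gives $\lambda\asymp LT^{-2/7}$. This is polynomially smaller than the radius, about $LT^{-1/4}$, that minimizes the model error [16].

*Corollary 2:* Let $d=2$, let $\omega(r)=r/L$ with $L$ large, and let $A$ be the disc in either model. For $CL^{2/5}\le K\le L^{4/3}/\log^5L$, the minimax regret over all missions with at most $K$ trips lies between
$$c\,(KL)^{5/7}/\log^2L\qquad\text{and}\qquad C(KL)^{5/7}\log^3L.$$

*Proof:* Choose $\epsilon\asymp(KL)^{-2/7}$ so that $T_*=KL$. The range of $K$ gives Assumption 1 and $\epsilon^2\ell\le c$. Apply Theorem 1 with $T\le\sqrt2KL$, and apply claim 3, whose mission has at most $K$ trips. ∎

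### A. Proof of Theorem 2

We build terrains with many forks, each having one slightly faster branch. We show that wrong choices are costly, that a trip gains little from the forks of other trips, and that the faster branches cannot be identified in time. The first two steps use the following counting fact.

*Lemma 9:* Let real numbers $t_0,\dots,t_n$ satisfy $|t_{i+1}-t_i|\le1$ and $t_{i+1}-t_i\ge\beta-e_i$, where $\beta>0$ and $e_i\ge0$. Let $U'$ be the $1$-neighborhood of $U\subset\mathbb R$. Then
$$\beta\,\#\{i<n:t_i\in U\}\le\int_{t_0}^{t_n}\mathbf 1_{U'}+\sum_ie_i.$$

*Proof:* The signed integral from $t_i$ to $t_{i+1}$ is always at least $-e_i$. It is at least $\beta-e_i$ when $t_i\in U$. Sum over $i$. ∎

*Forks.* Let $\eta=c_0\epsilon$ for a small constant $c_0$. Choose $u,v$ attaining $\varphi(\eta/400)$, and put $H=1000\lambda/\|u-v\|$. Then $H\ge500\lambda$, and $H\asymp\ell$ by Lemma 1.

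A *fork* at $x$ runs from $x$ to $x+H(u+v)$. Its two *lanes* are $x+[H/2,H]u$ and $x+[H/2,H]v$. Their *tubes* are their $\lambda$-neighborhoods in $\|\cdot\|$. The tubes are disjoint because, for $t,t'\ge H/2$,
$$\|tu-t'v\|\ge\max\{|t-t'|,\ t\|u-v\|-|t-t'|\}\ge H\|u-v\|/4.$$

In each fork, an independent fair bit selects one lane as *fast*. With distance measured in $\|\cdot\|$, let the success probability be $1/f$, where
$$f(z)=2-\eta\,\big(1-\operatorname{dist}(z,\text{fast lanes})/\lambda\big)_+.$$
Concavity gives $\omega(r)\ge\epsilon\min\{1,r/\lambda\}$, so these terrains are admissible for small $c_0$.

*The cost of wrong choices.* Each trip follows its own chain of $k$ consecutive forks, from a lattice point $s$ to the lattice point nearest $s+kH(u+v)$. Following the fast sides as in the Model I proof of Lemma 4 shows that
$$V^*\le k\,(4H-\eta H/2+O(1)).$$

Consider any completed trip, with successful moves $a_i$ from positions $z_i$ for $i<n$. By (3), its regret is the expectation of $X=\sum_if(z_i)-V^*$. Also $X\ge0$, because a policy can reproduce this sequence of moves in expected time $\sum_i f(z_i)$.

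For each fork of the chain, *guess* the lane in whose tube more moves start. Let $k'$ be the number of wrong guesses. Let $n'$ be the number of moves starting in tubes of other chains.

Choose $p$ of dual norm one with $p\cdot(u+v)=\|u+v\|$, and put $E=\sum_i(1-p\cdot a_i)$. Then
$$n\ge k(2H-\eta H/200)+E-O(1).$$
Both $p\cdot u$ and $p\cdot v$ lie in $[1-\eta/200,1]$. Under $p$, the two tubes of a fork therefore project into an interval whose $1$-neighborhood has length at most $0.51H$. These intervals are disjoint along the chain.

Apply Lemma 9 with $t_i=p\cdot z_i$ and $\beta=1$, separately to the correctly and wrongly guessed forks. The number of moves starting in the chain's fast tubes is at most
$$\big(0.51H(k-k')+E\big)+\tfrac12\big(0.51Hk'+E\big).$$
Each move costs $2$, less at most $\eta$ if it starts in a fast tube. Since $\eta H\gtrsim\Lambda^2$ is large, the last three displays give
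$$X\ge\eta H\,(k'/4-k/40)+E-\eta n'.\tag{9}$$
We next arrange the chains so that every completed trip satisfies
$$\eta n'\le E+\eta Hk/100.\tag{10}$$

*Arrangement for claims 1 and 2.* Take $k=1$. Place translates of the fork so that the $C\lambda$-neighborhoods of their diagonals are disjoint and contain their tubes. The cube $[0,L]^d$ holds $J\asymp L^d/(\ell\lambda^{d-1})\asymp M\varphi$ of them.

If $E\le3\eta H$, then (2) keeps the trip within $O(\lambda)$ of its diagonal, so $n'=0$ for large $C$. Otherwise $\eta n'\le\eta(2H+E+O(1))\le E$. This proves (10).

*Arrangement for claim 3.* Here $\lambda=\epsilon L$, forks can be rotated, and we allow chains to cross. Take $k=\lfloor L/(4H)\rfloor$ and $w=C_2\sqrt\epsilon\log L$, with $C_2$ large. The condition $\epsilon^2\ell\le c$ gives $\epsilon\lesssim L^{-2/5}$, so $w$ is small.

Start a chain at every point $(0,y)$ with $y\in\lceil wL\rceil\mathbb Z\cap[0,L/2]$, at every angle in $w\mathbb Z\cap[0,1]$. Each trip has length at least $L/3$. The number of forks is $J\asymp k/w^2\asymp M\varphi/\log^2L$.

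If $E\ge\eta L$, then $\eta n\le\eta(L/2+E+O(1))\le E$, and (10) holds. Otherwise $n\le L$. Now $p$ is the unit direction of the chain, and $|a_i-p|^2\le2(1-p\cdot a_i)$, so
$$\sum_i|a_i-p|\le\sqrt{2nE}\lesssim\sqrt\epsilon L.$$
In particular, the trip cannot reach a parallel chain.

Consider the chains at one fixed angle that differs from this chain's angle by $jw$, with $j\ge1$. Project onto their unit normal, oriented so that $p$ projects to $\beta=\sin(jw)\asymp jw$. Their tubes project into intervals of length $O(\lambda)$ with spacing of order $wL$. Only $O(j)$ of these intervals meet the projected span of the trip's endpoints.

Lemma 9, with $e_i=|a_i-p|$, bounds the number of moves in these tubes by $O((j\lambda+\sqrt\epsilon L)/(jw))$. Summing over the $O(1/w)$ angles gives
$$n'\lesssim\frac\lambda{w^2}+\frac{\sqrt\epsilon L\log L}w\lesssim\frac L{C_2}.$$
Since $Hk\ge L/5$, this proves (10) for large $C_2$.

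*The bits cannot be learned in time.* Every outcome is Bernoulli with mean within $\eta$ of $1/2$. Its relative entropy from a fair coin is at most $4\eta^2$. By the chain rule, $t$ adaptively drawn outcomes carry at most $4\eta^2t$ nats about the $J$ independent bits. Fano's inequality, applied to each bit and averaged, gives a constant $c_1$ such that
$$t\le c_1J/\eta^2\ \Longrightarrow\ \text{every estimator has average bit error at least }2/5.\tag{11}$$

Let the mission cycle $b=\lfloor c_2/(\eta^2H)\rfloor$ times through all chains, with $c_2\le c_1/60$ small. We have $b\ge1$ because $\epsilon^2\ell\le c$. The stated limits on total length and number of trips hold for small $c_2$.

Average over the bits. If the regret exceeds $bJH$, we are done. Otherwise the expected total duration is at most $6bJH$, so the mission ends within $60bJH$ steps with probability at least $9/10$. Apply (11) to the guesses of each cycle, truncating the run at that time. The untruncated guesses then have average error at least $3/10$. By (9) and (10),
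$$\mathrm{Reg}\ge\eta HbJ\Big(\frac3{40}-\frac1{40}-\frac1{100}\Big)\gtrsim\frac J\epsilon.$$
Some choice of the bits attains this average. This proves claims 1 and 3.

For claim 2, use the first arrangement. Suppose that on every terrain, with probability at least $9/10$, all $J$ returned policies have regret at most $\eta H/100$. Run each policy once, stopping after $60JH$ steps in total.

A wrong guess gives $X\ge\eta H/5$, by (9) and (10). When the policies are all good, each guess is therefore wrong with probability at most $1/20$, and the time limit is reached with probability at most $1/10$. The average bit error is at most $1/10+1/20+1/10<2/5$. For small $c$, the total number of outcomes is at most $cT_*+60JH\le c_1J/\eta^2$. This contradicts (11). Since $V^*\asymp H$, claim 2 follows. ∎

## VII. CONCLUSION & FUTURE WORK

For the navigation models and scales considered here, (8) answers the weighting question of [1] at the level of minimax rates. The right amount of pooling depends on the curvature of the action set as well as on the similarity of the terrain. Curvature reduces both the samples needed per pool and the coefficient of the exploration bonus by the factor $\varphi(\epsilon)$. A four-direction grid model has no such gain in the worst case.

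Three questions remain open. Our lower bounds use many different trips, so they do not determine the rate for one repeated trip. When $\epsilon\ell$ falls below one, lateral noise and the finite step size are no longer negligible on a leg, and the rate may change. Finally, our regret analysis uses prescribed starting points and slip laws that do not depend on the action. Removing these conditions would extend the result toward the general setting of [1].
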